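# A Sharp Complexity Threshold for Assortment and Trim Loss Minimization with Bounded Numbers of Rows and Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A plant that makes its own stocks must select $p$ stock sizes from which to cut all ordered items with minimum trim loss, each stock being cut into unrotated items of one size. The problem is known to be NP-hard, but the proof cuts exponentially many items from a single stock. We determine its complexity when three parameters of the process are fixed: the maximum number $K$ of rows per stock, the maximum number $q$ of stock widths, and the ratio $\rho$ between the largest and smallest feasible stock heights. There is an explicit critical ratio $\rho_K$, equal to $(K-1)^2/(K(K-3))$ for $K\ge6$. For $\rho<\rho_K$ the problem is solvable in polynomial time. For $\rho\ge\rho_K$ it is strongly NP-hard and, with binary data, it is NP-hard to approximate the trim loss even within a factor exponential in the number of item sizes. Nevertheless, for fixed $K$, $q$ and $\varepsilon>0$, an interchange algorithm attains in polynomial time the trim loss of the best $p$ sizes with at most $(1+\varepsilon)p$ sizes, whatever the range of heights.

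*Key words:* Trim Loss Minimization, Assortment Problem, $p$-Median Problem, Complexity Dichotomy, Local Search.

## 1 Introduction

A wide assortment of stock sizes saves material, but it is costly to produce and to store. Arbib and Marinelli [1] studied this trade-off in a float glass plant, where each stock is cut into a grid of equal items and only $p$ stock sizes, with at most $q$ distinct widths, may be produced. They modelled it as a $p$-median problem and observed that its costs are too special for the complexity of the general $p$-median to settle that of their model. They then gave a separate proof of NP-hardness, in which item heights are primes and stock heights are products of primes.

That proof says little about the problem a given plant faces, because:

(i) a cutting machine obtains only a bounded number $K$ of rows from a stock;

(ii) stock heights lie in a narrow range $[A,\rho A]$.

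Under these restrictions, the interaction between choices depends on which stock heights suit a common item.

**Example 1** Let stock heights range in $[280,321]$ centimetres, as in [1]. An item of height 32 is cut without loss from heights 288 and 320. An item of height 40 links 320 to 280 in the same way, one of height 35 links 280 to 315, and so on. If at most ten rows are allowed, then following such links through all conceivable item heights reaches exactly twelve stock heights. If eleven rows are allowed, it reaches infinitely many. □

We show that this difference decides the complexity of the problem. For fixed $K,q,\rho$, the problem is polynomial if every set of linked heights is finite, and strongly NP-hard otherwise. We locate the transition exactly for every $K$. We also show that, for fixed $K$ and $q$, the hardness disappears when the bound $p$ is relaxed by any fixed percentage.

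Section 1.1 discusses the parameters and §1.2 the literature. Section 2 states the problem and the two main theorems. After a preliminary lemma (§2.1), we compute the critical ratio (§2.2), prove the two sides of the dichotomy (§2.3, §2.4), analyse the interchange algorithm (§2.5), and show that $K$ and $q$ must both be bounded (§2.6). Section 3 applies the results to the plant of [1].

### 1.1 Process parameters and scope

We regard $K$, $q$ and $\rho$ as constants of the plant. In the data of [1], $q\le5$ and $\rho=321/280$. The number of item sizes, the demands, the bound $p$, the number of columns per stock and the precision of the measures are all unrestricted.

The bound on rows can be read as a limit on the number of cutters. It also holds automatically when every item is taller than $\rho A/(K+1)$. When all widths are 1, we obtain the one-dimensional problem of selecting $p$ bar lengths, each bar being cut into at most $K$ equal pieces.

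### 1.2 Related problems

The one-dimensional assortment problem with one piece per stock has long been solved by dynamic programming; see Wolfson [20] and the survey by Pentico [18]. For several equal pieces per stock, [1] and its sequels [2,3] give NP-hardness, integer programming methods, and $p$-median approximations that become exact as demands grow. These methods have no polynomial time guarantee. We know of no earlier classification of the cases between one piece and unboundedly many.

For $p$-median problems with arbitrary costs, Lin and Vitter [14] come within $1+\varepsilon$ of the optimal cost by opening a logarithmic factor more than $p$ facilities. Local search gives approximation schemes for geometric hitting sets [15] and for the $p$-median in planar, fixed-dimensional Euclidean and doubling metrics [6,9]. Our analysis follows the plan of those papers: divide two solutions into small, almost independent parts, and group the parts into balanced exchanges. Trim losses are not metric, however, so the division needs a different proof. Ours uses Følner sets, Namioka's level-set argument [16], and a greedy exhaustion in the spirit of Ornstein and Weiss [17].

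The computation of $\rho_K$ rests on the ideas behind the periodicity theorem of Fine and Wilf [8] and its subtractive extension to three periods [5]. Cutting an interval along the orbits of its endpoints, as we do in §2.3, is standard for systems of isometries [10].

## 2 Problem formulation and solution approaches

An instance consists of positive integers $A$ and $p$ and of:

- a set $I$ of $m$ item sizes $(w_i,h_i)$ with demands $d_i$;
- a set $J$ of $n$ stock sizes $(W_j,H_j)$ with $A\le H_j\le\rho A$.

All data are positive integers. One stock of size $j$ yields
$$a_{ij}=\lfloor W_j/w_i\rfloor\cdot\min\{K,\lfloor H_j/h_i\rfloor\}$$
items of size $i$. The trim loss of item $i$ under an assortment $S\subseteq J$, overproduction included, is
$$f_i(S)=\min\Big\{\sum_{j\in S}W_jH_jx_j:\ \sum_{j\in S}a_{ij}x_j\ge d_i,\ x\in\mathbb Z_{\ge0}^S\Big\}-d_iw_ih_i .$$
It is infinite if the demand cannot be met. Put $f(S)=\sum_i f_i(S)$.

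**Problem 2** *Find $S\subseteq J$, with at most $p$ sizes and at most $q$ distinct widths, that minimizes $f(S)$.*

The optimum is denoted by OPT. In the *list version*, $J$ is given explicitly, as in [1]. In the *free version*, a list of widths is given, and each may be combined with any height in $[A,\rho A]$.

The free version reduces to the list version. Indeed, no yield changes if a stock is lowered to the largest number in $\{A\}\cup\{kh_i:i\in I,\,k\le K\}$ that does not exceed its height. We therefore describe algorithms for the list version only.

Define
$$\rho_1=\rho_2=\infty,\quad \rho_3=3,\quad \rho_4=2,\quad \rho_5=\frac{128}{81},\quad \rho_K=\frac{(K-1)^2}{K(K-3)}\ \ (K\ge6).$$

**Theorem 3** *Fix integers $K,q\ge1$ and a rational $\rho\ge1$. The following hold for both versions of Problem 2.*

*(a) If $\rho<\rho_K$, the problem is solvable in polynomial time.*

*(b) If $\rho\ge\rho_K$, the problem is strongly NP-hard. Moreover, with data in binary, it is NP-hard to approximate OPT within a factor $2^{m^c}$, for any constant $c$. Both claims hold when all widths equal 1.*

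**Theorem 4** *Fix $K,q\ge1$ and $\varepsilon>0$, and let the range of heights be arbitrary. Given a feasible instance of either version, one can find in polynomial time an assortment $S$ with at most $q$ widths such that*
$$|S|\le(1+\varepsilon)p\qquad\text{and}\qquad f(S)\le \mathrm{OPT}.$$

We allow the demand for an item to be split among stock sizes. The theorems and their proofs remain valid if splitting is forbidden, as in the $p$-median model of [1].

### 2.1 The stock sizes an item needs

For a width $W$ and a number $y$, the *answer* of $S$ to $(W,y)$ is the lowest stock of $S$ with width $W$ and height at least $y$, if one exists. Let $N_i(S)$ be the set of answers to $(W,kh_i)$ over all widths $W$ and all $k\le K$.

**Lemma 5** *If $S$ has at most $q$ widths, then $|N_i(S)|\le qK$ and $f_i(S)=f_i(N_i(S))$. For fixed $K$ and $q$, this value is computable in polynomial time.*

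*Proof.* A stock of width $W$ that gives $k$ rows of item $i$ can be replaced by the answer to $(W,kh_i)$, which has no larger area and no smaller yield. What remains is an integer program in at most $qK$ variables. Integer programming in fixed dimension is polynomial [13]. □

### 2.2 The critical ratio

In §§2.2–2.4 heights are rescaled so that $A=1$. Let $\mathcal G$ be the graph on the real interval $[1,\rho]$ in which distinct $x,y$ are adjacent if $x/y=k/k'$ for some $k,k'\le K$. For every $z>0$, the set
$$M(z)=\{z,2z,\dots,Kz\}\cap[1,\rho]$$
is a clique of $\mathcal G$.

For a finite set $D$ of positive *lengths*, let $T(D,L)$ be the graph on $[0,L]$ in which two points are adjacent if their distance belongs to $D$. Taking logarithms turns $\mathcal G$ into such a graph, with $L=\ln\rho$. The next two lemmas are real-valued forms of arguments from [5,8].

**Lemma 6** *Let $a,b>0$ have irrational ratio. If $L<a+b$, all components of $T(\{a,b\},L)$ are finite. If $L\ge a+b$, every point of $[0,a+b)$ lies in an infinite component.*

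*Proof.* Consider the rotation $x\mapsto x+a \pmod{a+b}$ of $[0,a+b)$. Each step adds $a$ or subtracts $b$, and all forward and backward orbits are dense. This proves the second claim. If $L<a+b$, each edge joins a point to its image, and each orbit enters the gap $(L,a+b)$ in both directions. This proves the first. □

**Lemma 7** *Let $\alpha=\min D\le L$ and $D'=\{\alpha\}\cup\{\delta-\alpha:\delta\in D,\ \delta>\alpha\}$. Put $T=T(D,L)$ and $T'=T(D',L-\alpha)$. Points connected in $T'$ are connected in $T$. If all components of $T'$ are finite, so are those of $T$.*

*Proof.* An edge $\{x,x+\delta-\alpha\}$ of $T'$ corresponds to the path $x,\ x+\delta,\ x+\delta-\alpha$ of $T$. Edges of length $\alpha$ in $T'$ are edges of $T$.

For a non-isolated vertex $x$ of $T$, put $\psi(x)=x$ if $x\le L-\alpha$, and $\psi(x)=x-\alpha$ otherwise. In the second case $x$ has a smaller neighbour, so $\psi(x)\ge0$. Consider an edge $\{x,x+\delta\}$ of $T$. Both $\psi(x)=x$ and $\psi(x+\delta)$ are equal or adjacent to $x+\delta-\alpha$ in $T'$. Hence $\psi$ maps each nontrivial component of $T$ into a component of $T'$. Since $\psi$ is at most two-to-one, the claim follows. □

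**Proposition 8** *If $\rho<\rho_K$, all components of $\mathcal G$ are finite. If $\rho\ge\rho_K$, every vertex sufficiently close to 1 lies in an infinite component.*

*Proof.* For $K\le2$ there is at most one length, so components are finite. Let $K\ge3$ and $L^*=\ln\rho_K$. The graph grows with $L$, so it suffices to treat $L=L^*$ and $L$ slightly smaller than $L^*$. We may discard any length that is at least $L^*$: it gives no edge when $L<L^*$, and we will not need it when $L=L^*$. The same applies after each use of Lemma 7, with $L^*$ reduced accordingly.

*Case $K=3,4$.* The remaining lengths are $\ln\frac32,\ln2$ for $K=3$, and $\ln\frac43,\ln\frac32$ for $K=4$. In each case their ratio is irrational and their sum is $L^*$, so Lemma 6 applies.

*Case $K=5$.* Four applications of Lemma 7 give the following rows, where we show the exponentials of all quantities.

| lengths | critical interval length |
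|---|---|
| $5/4,\ 4/3,\ 3/2$ | $128/81$ |
| $5/4,\ 16/15,\ 6/5$ | $512/405$ |
| $75/64,\ 16/15,\ 9/8$ | $32/27$ |
| $1125/1024,\ 16/15,\ 135/128$ | $10/9$ |
| $25/24,\ 2048/2025,\ 135/128$ | $256/243$ |

In the last row we discard $135/128$, which exceeds $256/243$. The other two numbers have product $256/243$. Their logarithms have irrational ratio, because the prime 2 occurs in them with exponents of opposite signs. Lemma 6 applies.

*Case $K\ge6$.* Put $g(k)=\ln\frac k{k-1}$, a decreasing convex function, and let
$$\alpha=g(K),\qquad\beta=g(K-1),\qquad\gamma=g(K-2).$$
Then $L^*=\beta+\gamma-\alpha$. We have $L^*\le2\alpha$, since this is equivalent to $K^3-6K^2+4K-1\ge0$.

A length $\ln(k/k')$ with $k-k'\ge2$ is at least $\alpha+\beta>L^*$. A length $g(k)$ with $k\le K-3$ is at least $g(K-3)$, which by convexity is at least $\beta+\gamma-\alpha$. So only $\alpha,\beta,\gamma$ remain.

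Lemma 7 replaces them by $\alpha,\ \beta-\alpha,\ \gamma-\alpha$, and replaces $L^*$ by
$$L^*-\alpha=(\beta-\alpha)+(\gamma-\alpha)\le\alpha .$$
We discard $\alpha$. A prime factor of $K-1$ occurs with exponents of opposite signs in
$$e^{\beta-\alpha}=\frac{(K-1)^2}{K(K-2)}>1\qquad\text{and}\qquad e^{\gamma-\beta}=\frac{(K-2)^2}{(K-1)(K-3)}>1 .$$
Thus $(\gamma-\alpha)/(\beta-\alpha)$ is irrational, and Lemma 6 applies. □

### 2.3 An exact algorithm below the critical ratio

*Proof of Theorem 3(a).* Let $E$ be the union of the components of 1 and $\rho$ in $\mathcal G$. By Proposition 8 it is finite, say $1=e_1<\dots<e_s=\rho$, and it depends only on $K$ and $\rho$. Divide $[1,\rho]$ into $s$ *pieces*: the intervals $[e_t,e_{t+1})$ and the point $\{e_s\}$. The *phase* of a point $x$ in the $t$-th piece is $x/e_t$.

We claim that adjacent points $x$ and $gx$, where $g=k/k'$, have the same phase. If $x\in E$, both phases are 1. Otherwise $x$ lies in some $C=(e_t,e_{t+1})$. The interval $gC$ contains no point of $E$, since that point would have a neighbour in $C$. In particular it contains neither 1 nor $\rho$, so $gC\subseteq(1,\rho)$. Then $ge_t$ is a vertex adjacent to $e_t$, and it is the largest point of $E$ below $gx$. The claim follows.

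Give each stock the phase of its height. Give item $i$ the common phase of the points of $M(h_i)$, or phase 1 if this set is empty. List all stocks and items by nonincreasing phase, with stocks first in case of ties. The list has the following property:

(∗) If $kh_i$ lies in a piece, the stocks of that piece that precede item $i$ are exactly those of height at least $kh_i$.

Enumerate the sets $Q$ of at most $q$ widths, and keep only stocks with widths in $Q$. A *track* is a pair formed by a width in $Q$ and a piece. Guess the lowest selected stock of each track, or guess that the track has none.

Now scan the list, selecting or rejecting each stock in turn. The *state* records the number of stocks selected and the last stock selected in each track. When item $i$ is reached, the answer to each $(W,kh_i)$ is determined by the state and the guess:

- If $kh_i>\rho$, there is no answer.
- If $kh_i<1$, it is the lowest guessed stock of width $W$, if any.
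- If $kh_i$ lies in a piece, then by (∗) it is the last stock selected in the corresponding track. If none has been selected, it is the lowest guessed stock of width $W$ in a higher piece, if any.

At this step we charge the loss of item $i$, computed by Lemma 5. A final state is accepted if it agrees with the guess and at most $p$ stocks have been selected.

Accepted sequences of decisions correspond exactly to the assortments consistent with the guess, and their total charge is $f(S)$. A shortest path computation finds the best one. There are at most $(n+1)^{q+qs}$ choices of $Q$ and of the guess, and at most $(n+1)^{qs+1}$ states at each step. □

### 2.4 Hardness from the critical ratio on

Let $\rho\ge\rho_K$, so that $K\ge3$. All widths will be 1, and we identify a stock with its height. We use rational heights and clear denominators at the end. The idea is to place many slightly scaled copies of a long path of $\mathcal G$ side by side, and to draw a planar graph on the resulting grid.

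**A long path.** Let $x_0=1+1/\pi$, where $\pi>K$ is a fixed large prime dividing neither the numerator nor the denominator of $\rho$. By Proposition 8, the component of $x_0$ is infinite. The *level* of a vertex is its distance from $x_0$ in $\mathcal G$.

A vertex of level at most $R$ equals $x_0$ times a product of powers of the primes up to $K$, with exponents $O(R)$. Hence breadth-first search finds, in time polynomial in $R$, a path $x_0,\dots,x_R$ in which $x_s$ has level $s$.

For $1\le s\le R$, choose $u_s$ with $x_{s-1},x_s\in M(u_s)$. As $M(u_s)$ is a clique, all its points have level $s-1$ or $s$. Therefore
$$M(u_s)\cap M(u_{s'})=\emptyset\qquad\text{if }|s-s'|\ge2, \tag{1}$$
and all points of $X_s=M(u_s)\cap M(u_{s+1})$ have level $s$. Replace $x_s$ by $\max X_s$ for $0<s<R$. This preserves the properties above.

Call $r\in\{2,\dots,R-2\}$ a *peak* if $x_r>x_{r-1}$ and $x_r>x_{r+1}$. The points of $M(x_r)$ are at least $x_r$ and have levels between $r-1$ and $r+1$. Hence
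$$M(x_r)\cap X_s=\emptyset\qquad\text{if } r\text{ is a peak and }s\ne r. \tag{2}$$

Consecutive points of the path differ by a factor of at least $K/(K-1)$, so its monotone runs have bounded length. There are therefore $\Omega(R)$ peaks in some residue class modulo 4. We call these the *selected* peaks.

Call the numbers $u_s$ and $x_s$ *bases*. By the choice of $\pi$, no number $kz$ with $z$ a base and $k\le K$ equals 1 or $\rho$. Let $Y$ consist of all these numbers $kz$, together with 1 and $\rho$.

We use the following standard consequence of the theory of linear forms in logarithms [4]. For fixed positive rationals $z_1,\dots,z_l$ there is a constant $c_0$ such that, for $R\ge2$ and integers $|e_i|\le R$, the number $|\prod z_i^{e_i}-1|$ is either zero or at least $R^{-c_0}$. Apply this to $\rho$, $x_0$ and the primes up to $K$. We obtain $\sigma=R^{-c_1}$, with $c_1$ a fixed positive integer, such that
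$$y'\ge(1+\sigma)y\qquad\text{for all }y<y'\text{ in }Y. \tag{3}$$

**A drawing.** We reduce from Planar Vertex Cover [11]: does a planar graph $G_0$ with $\nu_0$ vertices have a vertex cover of size at most $\kappa_0$, where $\kappa_0\le\nu_0$?

Every planar graph has a visibility representation on an integer grid of polynomial size, computable in polynomial time [19]. Vertices are disjoint vertical segments. Each edge is a horizontal segment that joins the segments of its endpoints and meets no other vertex segment. After a small perturbation, the vertex segments have distinct abscissae.

Double all ordinates and extend each vertex segment $v$ upwards by one. At its new top, attach a path $v,v',v''$, where $v'$ and $v''$ are one-point segments placed in this order immediately to the right of $v$. No old edge has an odd ordinate, so this is a visibility representation of a graph $G$ with $\nu=3\nu_0$ vertices.

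Let $\kappa=\kappa_0+\nu_0$. Let $U$ be the set of vertices that have an edge going to the right, that is, all vertices except the $v''$. In a yes-instance, $G$ has a vertex cover $C\subseteq U$ with exactly $\kappa$ vertices. In a no-instance, it has no vertex cover of size at most $\kappa$.

Number the vertices $1,\dots,\nu$ from left to right. Take $R$ polynomially large, and map the ordinates increasingly to selected peaks. Vertex $j$ then occupies an interval $[\alpha_j,\beta_j]$ of even length $2\ell_j$.

**The instance.** Let $0<t_1<\dots<t_{\nu+1}$ be integers, to be chosen later. Put $\delta=\sigma/t_{\nu+1}$ and $\tau_j=1+\delta t_j$. The items are as follows.

- For each vertex $j$ and each $s$ with $\alpha_j<s\le\beta_j$, there is a *wire item* of height $u_s\tau_j$.
- For each edge $jj'$ with $j<j'$ and ordinate $r$, there is an *edge item* of height $x_r\tau_j$.

*Column $j$* consists of the stocks $y\tau_j$ such that $y\in M(u_s)$ for some $\alpha_j<s\le\beta_j$, or $y\in M(x_r)$ for some selected peak $r\in[\alpha_j,\beta_j]$. Let $J$ consist of all columns and the stock 1, and put $p=\kappa+\sum_j\ell_j$.

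By (3), the columns are disjoint subsets of $[1,\rho]$, and $J$ contains $M(h_i)$ for every item $i$. Thus the list and free versions have the same optimum.

Demands will be multiples of $K!$, so each item is best cut entirely from the stock with the least height per piece. For an item $i$ of height $h_i=z_i\tau_j$ and base $z_i$, this gives $f_i(S)=d_iz_i\delta D_i(S)$, where
$$D_i(S)=\frac1\delta\min\Big\{\frac H{kz_i}-\tau_j:\ H\in S,\ k\le K,\ kh_i\le H\Big\}.$$

**Lemma 9** *(a) If $C$ is a vertex cover of $G$ of size $\kappa$, there is $S\subseteq J$ with $|S|=p$ such that $D_i(S)=0$ for all wire items. For the item of an edge $jj'$, $j<j'$, it satisfies $D_i(S)=0$ if $j\in C$, and $D_i(S)\le t_{j'}-t_j$ otherwise.*

*(b) Let $S\subseteq J$ satisfy $|S|\le p$ and $D_i(S)<1$ for all wire items. Then there is a set $C$ of at most $\kappa$ vertices such that, for the item of every edge $jj'$, $j<j'$,*
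$$D_i(S)\ge t_{j'}-t_j\ \text{ if }j\notin C,\qquad D_i(S)\ge t_{j'+1}-t_j\ \text{ if }j,j'\notin C.$$

*Proof.* (a) For $j\in C$, take the $\ell_j+1$ stocks $x_s\tau_j$ with $s=\alpha_j,\alpha_j+2,\dots,\beta_j$. For $j\notin C$, take the $\ell_j$ stocks $x_s\tau_j$ with $s=\alpha_j+1,\alpha_j+3,\dots,\beta_j-1$. Every wire item has an exact multiple in $S$. For $j\in C$, the set $S$ contains $x_r\tau_j$ for every selected peak $r\in[\alpha_j,\beta_j]$, which gives the bounds for edge items.

(b) Consider an item of height $z\tau_j$ and a pair $(H,k)$ in the definition of $D_i$. Write $H=y\tau_{j''}$, or put $y=1$ if $H=1$.

If $y=kz$, then $y\in M(z)$ and $j''\ge j$, and the pair contributes the value $t_{j''}-t_j$. If $y\ne kz$, then (3) and $H\ge kz$ force $y\ge(1+\sigma)kz$, and the pair contributes at least $t_{\nu+1}-t_j$.

It follows that each wire item $u_s\tau_j$ has a stock of $S$ in $\tau_jM(u_s)$. By (1), one stock serves at most two wire items in this way, and these are consecutive. So $S$ has at least $\ell_j$ stocks in column $j$. Let $C$ be the set of columns in which it has more. Then $|C|\le\kappa$.

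If $j\notin C$, the stocks of $S$ in column $j$ pair off its wire items consecutively. They therefore lie in sets $\tau_jX_s$ with $s-\alpha_j$ odd. By (2), none lies in $\tau_jM(x_r)$ for a selected peak $r$.

Now take an edge $jj'$ of ordinate $r$. Suppose that a column $j''\ge j$ contains a stock of $S$ in $\tau_{j''}M(x_r)$. We have just shown that $j''\in C$. Every stock $y\tau_{j''}$ of that column has $y$ of level between $\alpha_{j''}-1$ and $\beta_{j''}+1$. Selected peaks are at least 4 apart, so $r\in[\alpha_{j''},\beta_{j''}]$. By visibility, either $j''=j$ or $j''\ge j'$. Both bounds follow. □

*Proof of Theorem 3(b).* Given positive rational weights $\mu_i$ and a rational $\theta>0$, put $\Lambda=\rho K!/(\theta\min_i\mu_i)$. Let $d_i$ be the least multiple of $K!$ with $d_iz_i\delta\ge\Lambda\mu_i$. Since $z_i\delta\le\rho$, the function $\Phi(S)=\sum_i\mu_iD_i(S)$ satisfies
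$$\Lambda\Phi(S)\le f(S)\le(1+\theta)\Lambda\Phi(S). \tag{4}$$

*Inapproximability.* We may assume that $c$ is an integer. Let $B=3m2^{m^c}$, $t_j=B^j$ and $\theta=1$; note that $m$ does not depend on these choices. Give weight $B$ to wire items and weight $1/(t_{j'}-t_j)$ to the item of edge $jj'$.

By Lemma 9, a yes-instance has a solution with $\Phi\le m$. In a no-instance, every solution has either a wire item with $D_i\ge1$ or an edge item with
$$D_i\ge t_{j'+1}-t_j\ge B(t_{j'}-t_j).$$
Thus $\Phi\ge B$. By (4), the gap between the two cases exceeds a factor $2^{m^c}$. All data have polynomial binary length.

*Strong NP-hardness.* Let $t_j=j$ and $\theta=1/(2\nu^3)$. Give weight $2\nu$ to wire items. Give weight $1/((j'-j)g_j)\ge\nu^{-2}$ to the item of edge $jj'$, where $g_j$ is the number of edges going right from $j$.

By Lemma 9(a), a yes-instance has a solution with $\Phi\le|U|-\kappa$. In a no-instance, either a wire item contributes at least $2\nu$, or Lemma 9(b) applies. In the latter case each vertex of $U\setminus C$ contributes at least 1, and an uncovered edge adds at least $\nu^{-2}$. Either way, $\Phi\ge|U|-\kappa+\nu^{-2}$.

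By (4), the two cases are separated by an additive gap of at least $\Lambda/(2\nu^2)\ge1$. The same gap holds for the minimum total stock area $V$, which differs from OPT by a known constant. The demands are polynomially bounded, and $V\le\rho\sum_id_i$.

It remains to round the heights. Choose a polynomially bounded multiple $Z$ of the denominator of $\rho$ such that
$$\xi=\frac{2K}Z\le\min\Big\{\sigma,\ \frac1{2\rho\sum_id_i}\Big\}.$$
Put $\tilde h_i=\lfloor Zh_i\rfloor/Z$. Since $h_i\ge1/K$, we have $\tilde h_i\le h_i\le(1+\xi)\tilde h_i$. Let $\tilde V\le V$ be the minimum area of the rounded free instance.

If $k\tilde h_i\le\rho$, then $kz_i<(1+\sigma)\rho$. By (3) this gives $kz_i<\rho$, and then $kh_i<\rho$. So a solution of the rounded instance becomes feasible for the original one when each height $H$ is replaced by $\min\{\rho,(1+\xi)H\}$. Hence
$$V\le(1+\xi)\tilde V\le\tilde V+\tfrac12,$$
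and the gap survives. Multiplying heights by $Z$ gives a free instance, and an equivalent list instance, with polynomially bounded integer data. □

### 2.5 An interchange algorithm

We return to integer data and allow any range of heights. Let $S$ and $O$ be assortments of finite loss, each with at most $q$ widths. Regard them as disjoint by duplicating common stocks. For $I'\subseteq I$, put
$$N(I')=\bigcup_{i\in I'}\big(N_i(S)\cup N_i(O)\big).$$

**Lemma 10** *For every $\eta\in(0,1)$ there is an integer $r=r(K,q,\eta)$ such that $I$ can be partitioned into groups $I_1,\dots,I_t$ with*
$$|N(I_g)|\le r\ \text{ for all }g,\qquad \sum_g|N(I_g)|\le\frac{|S|+|O|}{1-\eta}.$$

*Proof.* For $I''\subseteq I'$, call a stock of $N(I'')$ *private* if it is not in $N(I'\setminus I'')$. We show that every nonempty $I'$ has a nonempty subset $I''$ such that $|N(I'')|\le r$ and at least a fraction $1-\eta$ of $N(I'')$ is private. Removing such subsets one after another proves the lemma, because each stock is private at most once.

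Let $F$ be the set of products of powers of the $d$ primes up to $K$, with exponents in $\{0,\dots,s-1\}$. Put
$$F^+=\{k\gamma:\gamma\in F,\ k\le K\},\qquad F^-=\{\gamma:\gamma/k\in F\text{ for all }k\le K\}.$$
With $c=\lfloor\log_2K\rfloor$ and $s>c$, we have $|F^+|\le(s+c)^d$ and $|F^-|\ge(s-c)^d$. Fix $s$ so that $|F^-|\ge(1-\eta/3)|F^+|$. Let
$$z=2q|F^+|,\qquad r_0=\lceil z(1+3/\eta)\rceil,\qquad r=r_0+2qK,\qquad X=N(I').$$

*Copies of the items.* A *line* is the set of stocks of one width in one of the two assortments, so there are at most $2q$ lines. Form the *copies* $(i,\gamma)\in I'\times F$ and sort them by $h_i/\gamma$. Whenever $x$ is the answer to $kh_i$ on some line, with $k\le K$, we say that $(i,\gamma)$ *uses* the pair $(x,k\gamma)\in X\times F^+$. A copy uses at most $2qK$ pairs.

If $(i,\gamma)$ uses $(x,\gamma')$, then $x$ is the lowest stock on its line with height at least $\gamma'\cdot h_i/\gamma$. For a fixed line and a fixed $\gamma'$, the height of $x$ is therefore nondecreasing along the sorted list. Consequently, wherever the list is cut, at most $z$ pairs are used on both sides of the cut.

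*Blocks.* Cut the list into consecutive blocks, closing a block as soon as it uses at least $r_0$ distinct pairs. Each block uses at most $r$ pairs. Let $b$ be the number of cuts, and let $u$ be the sum over blocks of the number of pairs used. Then
$$br_0\le u\le|X||F^+|+bz .$$
It follows that
$$bz\le\tfrac\eta3|X||F^+|,\qquad u\le\big(1+\tfrac\eta3\big)|X||F^+|. \tag{5}$$
Moreover, at most $bz$ pairs are used by more than one block.

Let $c_B(i)$ be the number of copies of item $i$ in block $B$. For $x\in X$, let $I'(x)$ be the set of items $i\in I'$ with $x\in N(\{i\})$. For each such $i$, fix $k=k(i,x)$ such that $x$ is the answer to $kh_i$ on its line.

Distinct copies $(i,\gamma)$ use distinct pairs $(x,k\gamma)$. Hence
$$\sum_B\sum_{x\in X}\max_{i\in I'(x)}c_B(i)\le u\le\big(1+\tfrac\eta3\big)|X||F^+|. \tag{6}$$

On the other hand, a pair $(x,\gamma')$ with $\gamma'\in F^-$ is used by the copy $(i,\gamma'/k(i,x))$ of every $i\in I'(x)$. If only one block uses the pair, that block contains all these copies. By (5),
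$$\sum_B\sum_{x\in X}\min_{i\in I'(x)}c_B(i)\ge|X||F^-|-bz\ge\big(1-\tfrac{2\eta}3\big)|X||F^+|. \tag{7}$$

*Level sets.* For integers $l\ge1$, put $I_{B,l}=\{i\in I':c_B(i)\ge l\}$. The left side of (6) equals $\sum_{B,l}|N(I_{B,l})|$. The left side of (7) equals the total number of private stocks of the sets $I_{B,l}$.

Since $(1-2\eta/3)/(1+\eta/3)\ge1-\eta$, some nonempty $I_{B,l}$ has a private fraction of at least $1-\eta$. Every stock of $N(I_{B,l})$ occurs in a pair used by $B$, so $|N(I_{B,l})|\le r$. □

*Proof of Theorem 4.* We may assume $\varepsilon\le1$. If $p<2/\varepsilon$, enumerate all assortments. Otherwise put $P=\lfloor(1+\varepsilon)p\rfloor$, so that $P\ge p+\varepsilon p/2$. Take $r$ from Lemma 10 with $\eta=\varepsilon/12$.

For every set $Q$ of at most $\min\{p,q\}$ widths, run the following algorithm on the stocks with widths in $Q$.

1. Let $S_0$ contain the tallest stock of each width. If $f(S_0)=\infty$, abandon $Q$. Otherwise set $S=S_0$.
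2. Repeat $\lceil m\ln(1+f(S_0))\rceil$ times: delete the stocks that belong to no $N_i(S)$; then move to a best assortment of at most $P$ sizes obtainable by deleting at most $r(2r+1)$ stocks and adding at most $r(2r+1)$ stocks.

Return the best assortment found. By Lemma 5, the running time is polynomial.

Let $O$ be optimal, with each of its stocks in some $N_i(O)$. Consider the run in which $Q$ is the set of widths of $O$; there $f(S_0)$ is finite. The loss never increases during the run. We show that, while $f(S)>f(O)$, there is a move to some $S'$ with
$$f(S)-f(S')\ge\frac{f(S)-f(O)}m. \tag{8}$$
At the end we then have $f(S)-f(O)<1$. Since losses are integers, this gives $f(S)\le f(O)$.

Apply Lemma 10 to $S$ and $O$. Let $O_g=O\cap N(I_g)$. Let $S_g$ consist of the stocks of $S$ that lie in $N(I_g)$ and in no other $N(I_{g'})$. Put $\Delta_g=|O_g|-|S_g|\in[-r,r]$. Every stock of $S$ or $O$ lies in some $N(I_g)$, and $|S|+|O|\le3p$. Therefore
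$$\sum_g\Delta_g\le|O|-|S|+\Big(\sum_g|N(I_g)|-|S|-|O|\Big)\le p-|S|+6\eta p\le P-|S| .$$

Append to the numbers $\Delta_g$ exactly $P-|S|$ terms equal to $-1$, and then enough terms equal to $+1$ to make the total zero.

A zero-sum family of integers in $[-r,r]$ splits into zero-sum subfamilies of at most $2r+1$ terms. To see this, order it by taking a negative term when the partial sum is positive, and a nonnegative term otherwise. All partial sums lie in $[-r,r]$. If there are more than $2r+1$ terms, two of the first $2r+2$ partial sums coincide. Remove the terms between them and repeat.

The groups are thus partitioned into at most $m$ *batches* $T$, each with at most $2r+1$ groups and with $\sum_{g\in T}\Delta_g\le P-|S|$. For each batch, the move to
$$S^T=\Big(S\setminus\bigcup_{g\in T}S_g\Big)\cup\bigcup_{g\in T}O_g$$
is allowed.

If item $i$ belongs to a group of $T$, then $S^T\supseteq N_i(O)$. Otherwise $S^T\supseteq N_i(S)$. By Lemma 5,
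$$f(S)-f(S^T)\ge\sum_{g\in T}\sum_{i\in I_g}\big(f_i(S)-f_i(O)\big).$$
The right sides sum over the batches to $f(S)-f(O)$, so some batch satisfies (8). □

### 2.6 A note on the fixed parameters

A small variation on the reduction of Arbib and Marinelli [1, Theorem 8] shows that neither $K$ nor $q$ can be left unbounded.

**Proposition 11** *Fix a constant $C\ge1$. Unless P = NP, no polynomial algorithm always finds $S$ with $|S|\le Cp$ and $f(S)\le\mathrm{OPT}$ for the list version, in either of these cases:*

*(a) $q$ is part of the input, $K=1$ and $\rho=1$;*

*(b) $K$ is part of the input, $q=1$, and $\rho>1$ is any fixed rational.*

*Proof.* Set Cover is NP-hard to approximate within any constant factor [7]. Associate the $i$-th prime $\pi_i$ with element $i$. Let $\Pi_j$ be the product of the primes of set $j$, and let $\Pi=\prod_i\pi_i$.

For (a), take unit heights, $w_i=\pi_i$, $W_j=\Pi_j$ and $q=p$. For (b), take unit widths, $h_i=\pi_i$, $A=\lceil\Pi^2/(\rho-1)\rceil$ and $K=\lceil\rho A\rceil$. Choose $H_j\in[A,\rho A]$ of the form $\Pi_j(1+l\Pi)$, with $l$ an integer.

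In both cases let $d_i$ be the product of the nonzero yields of item $i$. Then $f(S)=0$ exactly when $S$ corresponds to a cover. Running the algorithm for every $p$ would approximate Set Cover within $C$. □

Table 1 collects the results for the list version.

| Parameters | Exact solution | Loss at most OPT with $(1+\varepsilon)p$ sizes |
|---|---|---|
| $K,q,\rho$ fixed, $\rho<\rho_K$ | Polynomial | Polynomial |
| $K,q,\rho$ fixed, $\rho\ge\rho_K$ | Strongly NP-hard | Polynomial |
| $q$ unbounded | NP-hard | NP-hard |
| $K$ unbounded, $\rho>1$ | NP-hard | NP-hard |

*Table 1. Complexity of Problem 2, with $\varepsilon>0$ fixed.*

## 3 Application to the glass plant

The model of [1] has no explicit limit on rows, so we restate the dichotomy in terms of the smallest item.

**Corollary 12** *Fix $K\ge6$, $q\ge1$ and a rational $\rho\ge1$. Consider the list version with no limit on rows, restricted to items taller than $\rho A/(K+1)$. It is polynomial if $\rho<\rho_K$, and strongly NP-hard otherwise.*

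*Proof.* At most $K$ rows fit in any stock, so Theorem 3(a) gives the first claim.

For the second, use the instance of §2.4 for the ratio $\rho_K$, with $Z$ divisible by $K-1$. Each $u_s$ has two multiples in $M(u_s)$, so every item has height at least $1/(K-1)$, also after rounding. This exceeds $\rho_K/(K+1)$, because $K^2-6K+1>0$. Finally, declare the range to be $[\rho_K/\rho,\ \rho_K]$, keep the same list, and rescale to integers. □

In the plant of [1], stock heights range from 280 to 321 centimetres, and
$$\rho_{11}=\frac{25}{22}<\frac{321}{280}<\frac{81}{70}=\rho_{10}.$$
Thus, for this range and any fixed $q$, the problem is polynomial when all items are taller than $321/11\approx29.2$ centimetres. It is strongly NP-hard when items down to 28 centimetres are admitted. Indeed, the construction with $K=11$ and $\rho=321/280$ uses only such items, and twelve rows of them never fit. Both statements hold for the list and free versions.

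These are asymptotic statements, in which the order book and the precision of the measures may grow. The polynomials in Theorems 3(a) and 4 have large degree, and we make no claim that the algorithms outperform integer programming on instances of the size reported in [1].
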